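\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\reta}{r_{\eta}}
\newcommand{\Feta}{F_{\eta}}

\begin{document}
\title{A Short Convergence Proof for Residual Gradient Descent on Non-convex Non-smooth Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for Res-GD}
\institute{}
\maketitle

\begin{abstract}
The residual gradient descent algorithm of Zhang, Ye, Liu and Chen solves inverse problems regularized by the $(2,1)$-norm of a nonlinear map. Its convergence theorem rests on a Lipschitz estimate for the gradient of the smoothed regularizer, which requires a stability analysis of a dual problem.
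We prove the whole theorem without that estimate. Each term of the smoothed regularizer is a concave function of a squared norm, and the derivative of this one scalar function supplies the gradient formula, the descent inequality and the KKT multipliers.
The proof uses only elementary calculus. It keeps the original assumptions and step sizes, and gives the $O(\epsilon^{-3})$ iteration bound with a smaller constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many image reconstruction networks are built by unrolling an optimization algorithm and learning its regularizer from data. The learned regularizer is usually neither smooth nor convex, so convergence of the underlying iteration needs its own justification.

Zhang, Ye, Liu and Chen \cite{ResGD} gave one for their residual gradient descent algorithm (Res-GD). Their main theorem \cite[Theorem 1]{ResGD} has three parts: (i) the iterates are bounded, and their accumulation points are stationary for a smoothed objective and share one objective value; (ii) for fixed smoothing, the gradient norm is at most $\epsilon$ within $O(\epsilon^{-2})$ iterations; (iii) an $\epsilon$-KKT solution of the nonsmooth problem is reached within $O(\epsilon^{-3})$ iterations. The main technical step controls how the solution of a constrained dual problem moves with the iterate.

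Our aim is to prove this theorem without that step. The argument has the following features: (i) it evaluates the dual variable at one point only, so there is no motion to control; (ii) it obtains descent from the tangent inequality for a concave function of one variable; (iii) the slopes of those tangents are the KKT multipliers, so one computation serves both descent and optimality. No result of \cite{ResGD} is assumed, and no theorem on projections, proximal maps or Moreau envelopes is used.

Section \ref{sec:related} describes earlier proofs and the sources of the ideas we use. Section \ref{sec:main} contains the setting, the theorem and its complete proof. Section \ref{sec:compare} compares the arguments, and Section \ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}
The relevant analyses fall into two groups, according to how they obtain descent.

The first group shows that the smoothed objective has a Lipschitz gradient, following Nesterov \cite{Nesterov05}. This is the route of \cite[Lemma 1]{ResGD} and of the later learnable descent algorithm \cite{LDA}, which has been developed further in \cite{ELDA,LPAM,CDY}. It is also standard for general composite problems, where the Lipschitz constant comes from that of a proximal map; see \cite[Lemma 2.1]{DP} and \cite{BW}. Once descent is known, the shortest way to finish is to sum the squared gradient norms \cite[Section 1.2.3]{Nesterov04}. For learned descent algorithms this is done in \cite[Lemma 4.2]{ELDA}, which quotes the Lipschitz estimate from \cite{LDA}. We finish in the same way.

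The second group majorizes the objective by freezing an auxiliary variable. Concavity in the squared residual is the classical basis of half-quadratic regularization \cite{GR,CBAB} and of iteratively reweighted least squares. The scalar majorant of the Huber function used below is well known there; see \cite[Section 6]{MGJK} and \cite{PKV}. For a nonlinear inner map, the closest computation we know is that of Zhang, Marumo, Pong and Takeda \cite[Lemma 3.1]{ZMPT}. In analyzing a different algorithm, they freeze a proximal point and expand a square to obtain a quadratic upper bound.

These ideas are not ours, and the multipliers we use are those of \cite{ResGD}. Our contribution is to recognize those multipliers as half-quadratic weights and to derive the entire theorem from them.

\section{A Short Analysis of Residual Gradient Descent}
\label{sec:main}
The problem is
\begin{equation}\label{eq:F}
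\min_{\xbf\in\R^n}\ F(\xbf):=f(\xbf)+r(\xbf),\qquad r(\xbf):=\sum_{i=1}^m\|g_i(\xbf)\|,
\end{equation}
where $f:\R^n\to\R$ and $g=(g_1,\dots,g_m):\R^n\to\R^{md}$ are continuously differentiable and each $g_i$ takes values in $\R^d$. We write $\nabla g$ for the Jacobian, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

\subsection{Smooth Approximation of the Regularization}
\label{subsec:smooth}
For $\eta>0$, the smoothed objective of \cite{ResGD} is $\Feta:=f+\reta$, where
\[
\reta(\xbf):=\sum_{i=1}^m\ \max_{\|\wbf_i\|\le1}\Big\{\langle g_i(\xbf),\wbf_i\rangle-\frac\eta2\|\wbf_i\|^2\Big\}.
\]
Each subtracted term lies in $[0,\eta/2]$, so
\begin{equation}\label{eq:sandwich}
F-\frac{m\eta}{2}\le\Feta\le F.
\end{equation}
Aligning $\wbf_i$ with $g_i(\xbf)$ reduces the $i$th maximum to that of $\tau\|g_i(\xbf)\|-\eta\tau^2/2$ over $\tau\in[0,1]$. This gives the Huber function, which we write in terms of the \emph{squared} norm:
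\begin{equation}\label{eq:phi}
\reta(\xbf)=\sum_{i=1}^m\varphi\big(\|g_i(\xbf)\|^2\big),\qquad
\varphi(t):=\begin{cases}t/(2\eta),&t\le\eta^2,\\ \sqrt t-\eta/2,&t>\eta^2.\end{cases}
\end{equation}
The two pieces have the same value and slope at $\eta^2$, and $\varphi'(t)=1/(2\max\{\eta,\sqrt t\})$ is continuous and nonincreasing for $t\ge0$. Thus $\varphi$ is $C^1$ and \emph{concave}. By the chain rule, $\Feta$ is $C^1$ and
\begin{equation}\label{eq:grad}
\nabla\Feta(\xbf)=\nabla f(\xbf)+2\sum_{i=1}^m\mu_i\nabla g_i(\xbf)^\top g_i(\xbf),
\end{equation}
where the weights at $\xbf$ are
\begin{equation}\label{eq:mu}
\mu_i:=\varphi'\big(\|g_i(\xbf)\|^2\big)=\frac1{2y_i},\qquad y_i:=\max\{\eta,\|g_i(\xbf)\|\}.
\end{equation}

\subsection{The Residual Gradient Descent Algorithm}
Algorithm \ref{alg} recalls Res-GD. The step sizes $\gamma_k$ are arbitrary, since we use only that
\begin{equation}\label{eq:safeguard}
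\Feta(\xbf^{k+1})\le\Feta(\vbf^{k+1}),\qquad \vbf^{k+1}=\xbf^k-\alpha_k\nabla\Feta(\xbf^k).
\end{equation}

\begin{algorithm}[h]
\caption{Res-GD \cite{ResGD}}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\xbf^0\in\R^n$ and $\eta>0$.
\FOR{$k=0,1,2,\dots$}
\STATE $\bbf^k=\xbf^k-\alpha_k\nabla f(\xbf^k)$.
\STATE $\ubf^{k+1}=\bbf^k-\gamma_k\nabla\reta(\bbf^k)$ and $\vbf^{k+1}=\bbf^k-\alpha_k\nabla\reta(\xbf^k)$.
\STATE Let $\xbf^{k+1}$ be the one with the smaller value of $\Feta$, taking $\ubf^{k+1}$ in a tie.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Complexity Analysis}
\label{subsec:convergence}
The assumptions are those of \cite{ResGD}.

\begin{assumption}[A1]
$\nabla g$ is $L_g$-Lipschitz on $\R^n$.
\end{assumption}
\begin{assumption}[A2]
$\|\nabla g(\xbf)\|\le M$ for all $\xbf$, where $M>0$.
\end{assumption}
\begin{assumption}[A3]
$\nabla f$ is $L_f$-Lipschitz on $\R^n$.
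\end{assumption}
\begin{assumption}[A4]
$F(\xbf)\to\infty$ as $\|\xbf\|\to\infty$.
\end{assumption}

Problem \eqref{eq:F} amounts to minimizing $f(\xbf)+\sum_iy_i$ subject to $y_i^2\ge\|g_i(\xbf)\|^2$ and $y_i\ge0$. Relaxing the Karush--Kuhn--Tucker conditions of this program gives the following notion.

\begin{definition}[{\cite[Definition 1]{ResGD}}]\label{def:kkt}
A point $\xbf$ is an $\epsilon$-KKT solution of \eqref{eq:F} if there are numbers $\mu_i,\lambda_i,y_i$ such that, for $i=1,\dots,m$,
\begin{subequations}
\begin{align}
&\Big\|\nabla f(\xbf)+2\sum_{j=1}^m\mu_j\nabla g_j(\xbf)^\top g_j(\xbf)\Big\|\le\epsilon,\label{eq:kkt-a}\\
&\big|\mu_i\big(\|g_i(\xbf)\|^2-y_i^2\big)\big|\le\epsilon,\label{eq:kkt-b}\\
&1-2\mu_iy_i-\lambda_i=0,\quad\lambda_iy_i=0,\quad\lambda_i,\mu_i\ge0,\quad y_i\ge\|g_i(\xbf)\|.\label{eq:kkt-c}
\end{align}
\end{subequations}
\end{definition}
(The upper limit of the sum is misprinted as $K$ in \cite{ResGD}.) As in that paper, put
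\[
L_\eta:=L_f+mL_g+\frac{M^2}{\eta}.
\]
We need one estimate.

\begin{lemma}\label{lem}
Under (A1)--(A3), all $\xbf,\sbf\in\R^n$ satisfy
\[
\Feta(\xbf+\sbf)\le\Feta(\xbf)+\langle\nabla\Feta(\xbf),\sbf\rangle+\frac{L_\eta}{2}\|\sbf\|^2.
\]
\end{lemma}

\begin{proof}
Take the weights \eqref{eq:mu} at $\xbf$, and set $\wbf_i:=2\mu_ig_i(\xbf)$ and $\hbf:=g(\xbf+\sbf)-g(\xbf)$. Then $\mu_i\le1/(2\eta)$ and $\|\wbf_i\|\le1$, while $\|\hbf\|\le M\|\sbf\|$ by (A2). Since $\varphi$ lies below its tangents,
\[
\reta(\xbf+\sbf)-\reta(\xbf)\le\sum_{i=1}^m\mu_i\big(\|g_i(\xbf)+\hbf_i\|^2-\|g_i(\xbf)\|^2\big)
\le\langle\wbf,\hbf\rangle+\frac{M^2}{2\eta}\|\sbf\|^2.
\]
Keep $\wbf$ fixed and let $\psi:=f+\langle\wbf,g\rangle$. By \eqref{eq:grad}, $\nabla\psi(\xbf)=\nabla\Feta(\xbf)$. By (A1), (A3) and $\|\wbf\|\le\sqrt m$, the gradient $\nabla\psi$ is $(L_f+\sqrt mL_g)$-Lipschitz. Hence
\begin{align*}
f(\xbf+\sbf)-f(\xbf)+\langle\wbf,\hbf\rangle&=\int_0^1\langle\nabla\psi(\xbf+t\sbf),\sbf\rangle\,dt\\
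&\le\langle\nabla\Feta(\xbf),\sbf\rangle+\frac{L_f+\sqrt mL_g}{2}\|\sbf\|^2.
\end{align*}
Add the two displays and use $\sqrt m\le m$. \qed
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{ResGD}}]\label{thm}
Suppose that (A1)--(A4) hold and $\alpha>\beta>1$. Run Algorithm \ref{alg} from any $\xbf^0$ with $(\alpha L_\eta)^{-1}\le\alpha_k\le(\beta L_\eta)^{-1}$.
\begin{enumerate}
\item The iterates $\xbf^k$ are bounded, and there is a number $\Feta^*$ such that every accumulation point $\xbf^*$ satisfies $\Feta(\xbf^*)=\Feta^*$ and $\nabla\Feta(\xbf^*)=0$.
\item Given $\epsilon>0$, we have $\|\nabla\Feta(\xbf^k)\|\le\epsilon$ for some
\[
k\le N:=\left\lfloor\frac{2\alpha^2L_\eta\,(\Feta(\xbf^0)-\Feta^*)}{(\beta-1)\epsilon^2}\right\rfloor+1.
\]
\item If $\eta=\epsilon$, this $\xbf^k$ is an $\epsilon$-KKT solution of \eqref{eq:F}, and $N=O(\epsilon^{-3})$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}
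In \cite{ResGD}, the second statement has $F(\xbf^0)$ in place of $\Feta(\xbf^0)$. That version follows because $\Feta\le F$.

\begin{proof}
\textit{1.} Apply Lemma \ref{lem} with $\sbf=-\alpha_k\nabla\Feta(\xbf^k)$. Since $\alpha_k(1-\alpha_kL_\eta/2)\ge\alpha_k/2\ge1/(2\alpha L_\eta)$, \eqref{eq:safeguard} gives
\begin{equation}\label{eq:descent}
\Feta(\xbf^{k+1})\le\Feta(\xbf^k)-\frac{\|\nabla\Feta(\xbf^k)\|^2}{2\alpha L_\eta}.
\end{equation}
The iterates therefore stay in $\{\Feta\le\Feta(\xbf^0)\}$, which is compact by \eqref{eq:sandwich} and (A4). So $\Feta(\xbf^k)$ decreases to a finite limit $\Feta^*$, and summing \eqref{eq:descent} yields
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\|\nabla\Feta(\xbf^k)\|^2\le2\alpha L_\eta\,(\Feta(\xbf^0)-\Feta^*).
\end{equation}
In particular $\nabla\Feta(\xbf^k)\to0$. The claim about accumulation points follows from the continuity of $\Feta$ and $\nabla\Feta$.

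\textit{2.} Since $\alpha>\beta-1$, the number $N\epsilon^2$ exceeds the right side of \eqref{eq:sum}. So one of the terms with $1\le k\le N$ is at most $\epsilon^2$.

\textit{3.} Take $\mu_i$ and $y_i$ from \eqref{eq:mu} at $\xbf^k$, and $\lambda_i=0$. Then \eqref{eq:kkt-c} holds by construction, and \eqref{eq:kkt-a} is the second statement, by \eqref{eq:grad}. Condition \eqref{eq:kkt-b} follows from $0\le y_i^2-\|g_i(\xbf^k)\|^2\le\eta^2$ and $\mu_i\le1/(2\eta)$. Finally, $L_\eta=O(\epsilon^{-1})$, and \eqref{eq:sandwich} gives $\Feta(\xbf^0)-\Feta^*\le F(\xbf^0)-\min F+m\epsilon/2$. Hence $N=O(\epsilon^{-3})$. \qed
\end{proof}

\section{Comparison with Existing Proofs}
\label{sec:compare}
Nothing in this section is needed for the proof.

\textbf{The Lipschitz route.}
The proof in \cite{ResGD} writes the variational inequalities for the dual maximizers at two points and combines them to bound the distance between the maximizers. It then splits a difference of Jacobian--vector products to show that $\nabla\reta$ is Lipschitz, and quotes the descent lemma. The shortest version we can assemble from later work replaces the variational inequalities by nonexpansiveness of the proximal map \cite[Lemma 2.1]{DP}, and ends with the summation of \cite[Lemma 4.2]{ELDA}. That version still contains the two-point stability estimate, now inside a citation. In Lemma \ref{lem}, one scalar tangent inequality replaces both the stability estimate and the splitting. The only Taylor estimate is for $f+\langle\wbf,g\rangle$ with $\wbf$ constant, whose smoothness is immediate from the assumptions.

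\textbf{The Moreau envelope route.}
Lemma \ref{lem} could also be deduced from \cite[Lemma 3.1]{ZMPT}. One would have to identify $\reta$ with a Moreau envelope composed with $g$, express its gradient through the proximal point, and bound the distance from that point to $g(\xbf)$. The third statement would then require converting the proximal point into multipliers. Here the formula for $\varphi'$ does all this work, because \eqref{eq:grad} is already the expression in \eqref{eq:kkt-a}.

\textbf{The Lipschitz estimate is not implicit in the proof.}
Lemma \ref{lem} uses only that $\varphi$ is $C^1$ and concave with $0\le2\varphi'(t)\le1/\max\{\eta,\sqrt t\}$ for $t\ge0$. These properties do not imply a Lipschitz gradient. For example, take $\eta=n=m=d=1$, $g(x)=x$ and $2\varphi'(t)=\sqrt{\max\{1-t,0\}}$. The proof of the lemma applies with $\mu_1=\varphi'(x^2)$. Yet the derivative of $\varphi(x^2)$ is $x\sqrt{\max\{1-x^2,0\}}$, which is not Lipschitz near $x=1$.

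\textbf{The constants.}
By \eqref{eq:sum}, the \emph{total} number of indices with $\|\nabla\Feta(\xbf^k)\|>\epsilon$ is at most
\[
\frac{2\alpha L_\eta\,(\Feta(\xbf^0)-\Feta^*)}{\epsilon^2}.
\]
When $\eta=\epsilon$, all remaining iterates are $\epsilon$-KKT solutions. The factor $2\alpha^2/(\beta-1)$ of \cite{ResGD} thus becomes $2\alpha$, and this bound also holds for $\beta=1$. The proof allows $\sqrt m$ in place of $m$ in $L_\eta$, as does the proof in \cite{ResGD}.

\section{Concluding Remarks}
\label{sec:conclusion}
We have proved all three parts of the convergence theorem for Res-GD under its original hypotheses. Written in the squared norms of the features, the smoothed regularizer is concave. Its tangents give descent, and their slopes are the KKT multipliers. Since only \eqref{eq:safeguard} was used, the proof covers any learned update that does at least as well on $\Feta$ as the gradient step.

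\end{document}
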